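# On the Accuracy of Bounds for the Two-Stage Stochastic Knapsack Problem with Normal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the two-stage stochastic knapsack problem with independent normal weights. Lacking a way to evaluate its objective function at a given first-stage solution, Kosuch and Lisser enclosed the value between two bounds. We show how far such bounds can be tightened when all items have the same second-stage reward per weight unit.

In the worst case, high-precision evaluation is #P-hard for polynomially bounded integer data, both with unit variances and with similar items. Under the randomized Exponential Time Hypothesis, the running time must grow as a power of the inverse error, as it does for sampling.

For random instances there is a threshold. Let the $n$ weights have unit variance and means drawn independently from a fixed uniform or normal distribution. Let the first stage take a fixed proper fraction of the items, and let the capacity be at most a fixed proper fraction of the expected total weight. Then the upper bound of Kosuch and Lisser has error $2^{-\Omega(n)}$ with high probability. For every $\gamma>0$, however, reaching error $2^{-n^{1+\gamma}}$ on nine instances out of ten is #P-hard under randomized reductions.

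## 1 Introduction

In a knapsack problem one selects items of greatest total reward subject to a limit on their total weight. If the selection precedes the observation of the weights, the reward becomes a random variable. Even computing the value of one selection can then be a difficult task.

In *single-stage* models an overload is either penalized linearly or permitted with small probability. The difficulty of the evaluation depends on the distribution. For weighted Bernoulli variables the overload probability is #P-hard to compute ([13]). For independent normal weights the total weight is normal, so the overload probability and the expected penalty have closed forms. This is one reason for the wide use of normal weights ([3],[6],[19]).

In *two-stage* models whole items can be added or removed once the weights are known. Kosuch [15] studied the approximability of such problems for discrete distributions. Independent normal weights were treated by Kosuch and Lisser [16], who pointed out that no exact method for evaluating a first-stage solution was available. They gave an upper bound based on simple recourse, together with several lower bounds. Even for similar items, these differ by at least half the second-stage reward of an average unselected item. Better bounds are named in [16] as the main task for further work.

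Evaluation is known to be #P-hard for two-stage linear programs ([5],[8]), and Buchheim [2] recently extended this to programs with a single random variable or a small second stage. These results do not cover the model of [16], whose only data are a capacity, the prices, and two moments per item. In particular, reductions based on the probability of a half-space are of no use for normal weights. We know of no earlier hardness result for the evaluation of this model.

Our first aim is to settle the worst case. We assume throughout a common second-stage reward per weight unit. We prove that high-precision evaluation is #P-hard even for polynomially bounded integer data. This holds if all variances equal one. With two different variances, it also holds if, with high probability, all weights are nearly equal and at most five items fit. In the latter case the difficulty lies in the expectation alone. Under the randomized Exponential Time Hypothesis, no method reaches error $\varepsilon$ in time $n^{O(1)}\varepsilon^{-o(1)}$ on either class.

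Our second and main aim is to find the attainable accuracy on random instances. As in the experiments of [16], the means are drawn from a uniform or a normal distribution. We give the weights a common variance. We assume that constant fractions of the items are selected and unselected, and that the expected total weight exceeds the capacity by a constant factor. Then

- $\alpha n$ binary digits of the objective value can be computed in polynomial time, for some $\alpha>0$;
- computing $n^{1+\gamma}$ digits on 90% of the instances is #P-hard under randomized reductions, for every $\gamma>0$.

The first statement uses the tails of the normal distribution, and $\alpha$ can be extremely small. Its role is to show that the exponent in the second statement is optimal.

Several tools are borrowed. The positive result rests on Lueker's theorem on random subset sums [18]. Isolating a probability as the difference of two nearly identical instances is a familiar device ([8],[20]). Passing from worst-case to random instances by interpolation goes back to Lipton [17], and was used for Gaussian data by Aaronson and Arkhipov [1]. We correct wrong values with the two linear programs of Quek [21].

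Two steps are specific to the present problem. The first encodes a Boolean formula in the gaps between the subset sums of normal weights. The second removes nearly all the variance of the first-stage load by analytic means. Together they allow a small hard instance to be reached from a large random one with an almost linear number of digits.

Section 2 states the problem. Section 3 shows which accuracy can be attained. The worst-case lower bounds are proved in section 4, with similar items treated in subsection 4.3. Section 5 contains the reduction to random instances and the main result, Theorem 5.5.

## 2 Mathematical formulation

There are $n$ items and a capacity $c>0$. The weights $\chi_i$ are independent and normal, with means $\mu_i$ and standard deviations $\sigma_i$. We write $\chi(T)=\sum_{i\in T}\chi_i$, and similarly for other vectors. A first-stage solution $x\in\{0,1\}^n$ selects a set $S$ of $s\ge1$ items. We call the complement $\overline S$ the *pool* and $t=c-\chi(S)$ the *residual capacity*.

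Item $i$ earns $r_i$ per weight unit in the first stage. We scale the common second-stage reward to $1$. Removal costs $d$ per weight unit, where $d$ is a fixed rational number and $1<r_i\le d$. The problem of [16] reads

$$
(TSKP)\qquad \max_x\; F(x)=\sum_{i\in S}r_i\mu_i+\mathbb E[\mathcal Q(x,\chi)]\qquad\text{s.t. }\ \mathbb P\{t\ge0\}\ge p,
$$

$$
\mathcal Q(x,\chi)=\begin{cases}\max\{\chi(T): T\subseteq\overline S,\ \chi(T)\le t\}&\text{if }t\ge0,\\ -d\,\min\{\chi(T): T\subseteq S,\ \chi(T)\ge -t\}&\text{if }t<0.\end{cases}\tag{1}
$$

Here $p\in(1/2,1)$ is fixed, and the probability constraint may also be omitted. Formula (1) is meaningful for every $\chi\in\mathbb R^n$. Thus $F$ is defined for all real means.

Allowing fractional items in the second stage gives the upper bound of [16],

$$
F(x)\le U(x):=\sum_{i\in S}r_i\mu_i+\mathbb E\big[[t]^+\big]-d\,\mathbb E\big[[-t]^+\big].\tag{2}
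$$

Any pair of bounds with gap $\varepsilon$ determines $F(x)$ within $\varepsilon$. A lower bound on the cost of evaluation therefore applies to every bounding method.

All errors are absolute, and logarithms are binary. By ETH we mean the randomized form of the hypothesis of [12]: for some $\gamma_1>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $k$ variables in time $O(2^{\gamma_1k})$. Counting the satisfying assignments of such formulas is #P-hard [22].

### 2.1 Properties of the objective function

**Property 1:** We have $|\mathcal Q|\le d\sum_i|\chi_i|$. Hence $\|\mathcal Q\|_{L^2}\le d\sum_i\|\chi_i\|_{L^2}$, whether or not the weights are independent. By the Cauchy–Schwarz inequality, an event of probability $q$ contributes at most $\sqrt q\,\|\mathcal Q\|_{L^2}$ to $\mathbb E|\mathcal Q|$.

**Property 2:** Fix $c$ and $x$, and let all variances be one. Put $g(\mu)=\mathbb E[\mathcal Q(x,\mu+Z)]$, where $Z$ is a standard normal vector. For $\|v\|_2\le1$ and real $z$,

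$$
f(z):=g(\mu+zv)=\mathbb E\Big[\mathcal Q(x,\mu+Z)\,e^{z\,v\cdot Z-z^2\|v\|_2^2/2}\Big].
$$

The right-hand side is an entire function of $z$. The exponential factor has $L^2$ norm $e^{|z|^2\|v\|_2^2/2}$, so

$$
|f(z)|\le Ae^{|z|^2/2}\quad(z\in\mathbb C)\qquad\text{for every }A\ge d(\|\mu\|_1+n).\tag{3}
$$

Differentiating at $z=0$ also gives $\|\nabla g(\mu)\|_2\le d(\|\mu\|_1+n)$.

**Property 3:** For unit variances and $\tau=c-\mu(S)$ we have

$$
\mathbb E\big[[t]^+\big]=\tau\,\Phi(\tau/\sqrt s)+\sqrt s\,\varphi(\tau/\sqrt s),\qquad \mathbb E\big[[-t]^+\big]=\mathbb E\big[[t]^+\big]-\tau,
$$

where $\Phi$ and $\varphi$ are the standard normal distribution function and density. If $|\tau|$ is polynomially bounded, power series give $b$ digits of $U(x)$ in time polynomial in $b$ and the input length.

## 3 Upper bounds on the attainable error

### 3.1 Sampling

The following is a routine combination of sample averaging ([14]) and rounding ([11]). We record it for comparison with section 4.

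**Proposition 3.1.** *Let $c,\mu_i,\sigma_i$ be positive integers not exceeding $W$, and let $0<\varepsilon<1$. Then $F(x)$ can be computed within $\varepsilon$, with probability at least $2/3$, in time polynomial in the input length, $W$ and $1/\varepsilon$.*

*Proof.* By Property 1 and Chebyshev's inequality, the average of $\mathcal Q$ over $O(n^2W^2/\varepsilon^2)$ scenarios has error at most $\varepsilon/3$ with probability $9/10$.

Every nonempty subset sum has density at most one. By a union bound, with probability $9/10$ all sampled weights are polynomially bounded, and truncating them to $n+O(\log(nW/\varepsilon))$ digits moves no subset sum across $c$. Truncation then changes each value of $\mathcal Q$ by at most $\varepsilon/3$.

In a truncated scenario with an underload, round the weights to multiples of $\varepsilon/(6dn)$. For each rounded total, dynamic programming finds the least unrounded total of a subset of $\overline S$. The entry that has the rounded total of an optimal set is feasible and within $\varepsilon/(3d)$ of the optimal weight. For an overload, store the greatest totals of subsets of $S$ instead. □

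### 3.2 The simple recourse bound

We use Lueker's theorem [18] in the form given in [4, Theorem 1].

*There is a constant $C_0$ with the following property. Let $0<\eta<1/3$, and take $N\ge C_0\log(1/\eta)$ independent variables that are uniform on $[-1,1]$. With probability at least $1-\eta$, every point of $[-1,1]$ is within $\eta$ of one of their subset sums.*

**Proposition 3.2.** *Fix $L,\delta>0$ and let all variances be one. Suppose that each of $S$ and $\overline S$ contains at least $\delta n$ items with $|\mu_i|\le L$, that $\max_i|\mu_i|\le\sqrt n$, and that $\sum_i\mu_i\ge c+\delta n$. Then, for some $\alpha=\alpha(L,\delta)>0$ and all large $n$,*

$$0\le U(x)-F(x)\le2^{-\alpha n}.$$

*Proof.* Let $q=2\varphi(L+1)$, $N=\lfloor q\delta n/4\rfloor$ and $\eta=2^{-N/C_0}$.

**Claim 3.3.** *Let $I\in\{S,\overline S\}$. With probability $1-e^{-\Omega(n)}$, for every $y\in[0,\chi(I)]$ there is a set $T\subseteq I$ with $y-2\eta\le\chi(T)\le y$.*

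*Proof of the claim:* If $|\mu_i|\le L$, the density of $\chi_i$ is at least $q/2$ on $[-1,1]$. We may therefore generate $\chi_i$ by marking the item with probability $q$, giving it a uniform weight on $[-1,1]$ if it is marked, and using the remaining part of its distribution otherwise.

With probability $1-e^{-\Omega(n)}$, the set $I$ contains two disjoint sets $I_1,I_2$ of $N$ marked items. We choose them from the marks alone. By Lueker's theorem, Hoeffding's inequality and the normal tail bound, all of the following hold with probability $1-e^{-\Omega(n)}$:

- the subset sums of $I_1$ approximate every point of $[-1,1]$ within $\eta$;
- $\sum_{i\in I_2}[\chi_i]^+\ge N/5$ and $\chi(I_1\cup I_2)\le N/10$;
- every weight is at most $N/10$.

Pack the items of $I\setminus(I_1\cup I_2)$ into capacity $y$, in any order, until one does not fit or none is left. In either case the unused capacity lies in $[0,N/10]$. Continue with the positive items of $I_2$ until one does not fit. The unused capacity is now some $y'\in[0,1)$. Finish with a subset of $I_1$ whose sum is within $\eta$ of $y'-\eta$. q.e.d.

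With probability $1-e^{-\Omega(n)}$ the total weight exceeds $c$, that is, $t\le\chi(\overline S)$. If $t\ge0$, apply the claim with $I=\overline S$ and $y=t$. If $t<0$, apply it with $I=S$ and $y=c$ to choose the items that are kept. In both cases

$$0\le[t]^+-d[-t]^+-\mathcal Q\le2d\eta .$$

The middle expression is always nonnegative and has polynomially bounded $L^2$ norm. The exceptional event thus contributes $e^{-\Omega(n)}$ to its expectation. □

## 4 Lower bounds on the cost of evaluating the TSKP

Let $\Psi$ be a 3-CNF formula with $k$ variables and no repeated clauses, and let $\#\Psi$ be its number of satisfying assignments. We assume that $k$ is large. The literals are numbered $1,\dots,2k$, and $\bar\ell$ denotes the negation of $\ell$. A clause is a nonempty set of at most three literals.

### 4.1 Encoding a formula in the item weights

Put

$$B=k^2(2k)^7+1,\qquad a_\ell=\sum_{e=0}^6(B\ell)^e\quad(\ell=1,\dots,2k).$$

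The next lemma is the classical argument for the neighborliness of the moment curve ([7]).

**Lemma 4.1.** *Let $C$ be a nonempty set of at most three literals, and let $0\le j_\ell\le k^2$ be integers with $\sum_\ell j_\ell a_\ell=k^2a(C)$. Then $j_\ell=k^2$ for $\ell\in C$, and $j_\ell=0$ otherwise.*

*Proof.* Comparing digits in base $B$ gives $\sum_\ell j_\ell\ell^e=k^2\sum_{\ell\in C}\ell^e$ for $e=0,\dots,6$. The polynomial $q(\ell)=\prod_{i\in C}(\ell-i)^2$ has degree at most six, so $\sum_\ell j_\ell q(\ell)=0$. Hence $j_\ell=0$ outside $C$. The equation for $e=0$ gives the rest. □

Define

$$w_\ell=k^4a_\ell,\qquad\theta=10k^2\sum_\ell w_\ell,\qquad\tau=\theta+k.$$

Then $k^7\le\theta=O(k^{67})$. Every pool item has weight $\mu_i+Z_i$, with independent standard normal $Z_i$. The pool consists of the following items.

- **Literal items.** For each literal $\ell$ there are $k^2$ items of mean $w_\ell$. Their total weight is $k^2w_\ell+kX_\ell$, where the $X_\ell$ are independent standard normal variables.
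- **Test items.** For each pair $(C,h)$ below, with $h$ an integer, there is one item of mean $\theta-k^2w(C)-kh$:
  - type I: $C=\{\ell\}$, $|h|\le k$ and $h\notin\{-1,0,1,11,12,13\}$;
  - type II: $C=\{\ell,\bar\ell\}$, and $|h|\le3$ or $|h-24|\le3$;
  - type III: $C$ is a clause and $|h|\le5$.
- **The probe.** There is one item of mean $\theta-k-u$, where $u\in\{0,1\}$.
- **Idle items.** All other pool items have mean $2\theta$.

At most $100k^3$ items are not idle. We allow any $n,c\le4^k$ and any nonempty $S$ with $|\overline S|\ge100k^3$.

For use in section 5, we define the weights in $S$ so that the residual capacity has variance one for every $s$. Let $Y$ and $Z_i$ $(i\in S)$ be further independent standard normal variables, and set

$$
t=\tau+Y,\qquad\chi_i=\frac{c-t}{s}+Z_i-\frac{Z(S)}{s}\quad(i\in S).\tag{4}
$$

For $s=1$ this is an ordinary item of mean $c-\tau$ and variance one.

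Let $J_u$ be the expectation of $\mathcal Q$ for these weights. Let $J'_u$ be the same expectation after the test items of type III have been made idle.

**Proposition 4.2.** *There is a number $\pi\ge2^{-O(k)}$ such that*

$$J_0-J_1=\pi\cdot\#\Psi\pm e^{-\Omega(k^2)},\qquad J'_0-J'_1=\pi\cdot2^k\pm e^{-\Omega(k^2)}.$$

*Proof.* Let $\mathcal G$ be the event that $|Y|\le k/20$, that $|Z_i|\le k/20$ for all pool items, and that $|X_\ell|\le k$ for all $\ell$. There are $2^{O(k)}$ conditions, so $\mathcal G$ fails with probability $e^{-\Omega(k^2)}$. Since $\|\mathcal Q\|_{L^2}=2^{O(k)}$, its failure contributes $e^{-\Omega(k^2)}$ to each of the four expectations.

The *test set* of $(C,h)$ consists of its test item and all items of the literals in $C$. Writing $Z_{C,h}$ for the noise of the test item, the test set has weight

$$\theta+k\,(X(C)-h)+Z_{C,h}.\tag{5}$$

**Claim 4.3.** *On $\mathcal G$, the probe fits into the residual capacity alone, but not together with another item. Every subset of the pool that avoids the probe and has weight in $[\theta-2k,\theta+2k]$ is a test set.*

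*Proof of the claim:* The probe leaves between $k$ and $3k$ units of capacity, and every other pool item weighs more than $3k$. This proves the first assertion.

An idle item weighs more than $1.9\,\theta$ and a test item more than $0.8\,\theta$. All literal items together weigh less than $\theta/2$. A set as in the claim therefore consists of one test item $(C,h)$ and, say, $j_\ell$ items of each literal $\ell$. Its weight differs from

$$\theta+k^4\Big(\sum_\ell j_\ell a_\ell-k^2a(C)\Big)$$

by at most $k^2+(2k^3+1)k/20<k^4-2k$. The integer in parentheses must be zero, and Lemma 4.1 applies. q.e.d.

Work on $\mathcal G$. Let $V$ be the greatest weight not exceeding $t$ of a subset of the pool that avoids the probe. Write the weight of the probe as $\beta-u$, where $\beta=\theta-k+Z_{\rm probe}$. By the claim, $\mathcal Q=\max(V,\beta-u)$. Moreover,

$$\max(V,\beta)-\max(V,\beta-1)=\int_0^1\mathbb 1\{V<\beta-\omega\}\,d\omega .$$

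Regard $\omega$ as a further independent variable, uniform on $[0,1]$. Say that a test *fires* if the weight of its test set lies in $[\beta-\omega,t]$. This interval is contained in $[\theta-2k,\theta+2k]$. By the claim, $V<\beta-\omega$ holds exactly if no test fires. Thus

$$J_0-J_1=\mathbb P\{\mathcal G\text{ holds and no test fires}\}\pm e^{-\Omega(k^2)}.\tag{6}$$

In the same way, $J'_0-J'_1=\mathbb P\{\mathcal E\}\pm e^{-\Omega(k^2)}$, where $\mathcal E$ is the event that $\mathcal G$ holds and no test of type I or II fires.

By (5), the test $(C,h)$ fires exactly if

$$-k+(Z_{\rm probe}-\omega-Z_{C,h})\le k\,(X(C)-h)\le k+(Y-Z_{C,h}).$$

The terms added to $-k$ and to $k$ are less than $k/2$ in absolute value. Hence

$$\text{the test fires if }|X(C)-h|\le\tfrac12,\text{ and does not fire if }|X(C)-h|\ge\tfrac32.\tag{7}$$

Now suppose that $\mathcal E$ holds. Because of the tests of type I, an integer nearest to $X_\ell$ belongs to $\{-1,0,1,11,12,13\}$. Call $\ell$ *false* if $|X_\ell|\le3/2$, and *true* if $|X_\ell-12|\le3/2$. If $\ell$ and $\bar\ell$ were both false or both true, a test of type II would fire. Every outcome in $\mathcal E$ thus defines a truth assignment.

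If this assignment violates a clause $C$, then $|X(C)|\le9/2$, and one of the type III tests of $C$ fires. If it satisfies $C$, then $X(C)\ge15/2$, and none of them fires. The event in (6) is therefore the event that $\mathcal E$ holds and the assignment satisfies $\Psi$.

Next, exchange the noises of the literal items of $\ell$ with those of $\bar\ell$. At the same time, exchange the noises of the type I items $(\{\ell\},h)$ and $(\{\bar\ell\},h)$ for every $h$. This map preserves the distribution and the event $\mathcal E$, and it negates exactly one variable of the assignment. Consequently, the probability that $\mathcal E$ holds and yields a given assignment is the same number $\pi$ for all $2^k$ assignments.

It remains to bound $\pi$. Fix an assignment. With probability $2^{-O(k)}$, the variable $X_\ell$ is within $1/2$ of $12$ for every true literal and within $1/2$ of $0$ for every false one. If $\mathcal G$ also holds, then by (7) no test of type I or II fires. Hence $\pi\ge2^{-O(k)}-e^{-\Omega(k^2)}$. □

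**Corollary 4.4.** *There is an absolute integer constant $\kappa$ such that approximations of $J_0,J_1,J'_0,J'_1$ within $2^{-\kappa k}$ determine $\#\Psi$ in polynomial time.*

*Proof.* Choose $\kappa$ with $2^{-\kappa k}\le\pi2^{-k}$. Both differences in Proposition 4.2 are then known within $3\pi2^{-k}$ of their main terms. Their ratio, multiplied by $2^k$, is within $O(2^{-k})$ of the integer $\#\Psi$. □

### 4.2 Lower bound in the case of equal variances

Call a class of evaluation problems *hard* if both of the following hold.

- Computing the value within $2^{-b}$, with $b$ given in unary, is #P-hard.
- Under ETH there is a $\gamma_0>0$ such that no bounded-error algorithm computes the value within a given $\varepsilon$ in time $n^{O(1)}\varepsilon^{-\gamma_0}$.

Call a pair of an instance and a first-stage solution *small* if $r_i=d=2$ for all $i$, if $c,\mu_i,\sigma_i$ are positive integers not exceeding $n^{30}$, and if $x$ selects one item and satisfies the probability constraint.

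**Theorem 4.5.** *The evaluation of $F(x)$ is hard for small pairs in which all variances equal one.*

*Proof.* In subsection 4.1 take $s=1$, $n=100k^3+1$ and $c=11\theta+k$. The first-stage item has mean $10\theta$. The probability of an underload is $\Phi(\tau)\ge p$. The four objective values are $20\theta+J_u$ and $20\theta+J'_u$. By Corollary 4.4, four evaluations with $\varepsilon=2^{-\kappa k}$ give $\#\Psi$. This proves both assertions, with $\gamma_0=\gamma_1/(2\kappa)$. □

Under ETH, the dependence on $\varepsilon$ in Proposition 3.1 is thus optimal up to the value of the exponent. The lower bound carries over to the optimal value.

**Corollary 4.6.** *The evaluation of the optimal value of the TSKP is hard, with or without the probability constraint. This holds for unit variances, polynomially bounded integer means and capacity, and rational rewards in $(1,2]$ of polynomial length.*

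*Proof.* Use the instances of Theorem 4.5, but set $r_i=1+2^{-k^2}$ for the pool items. Call the first-stage item $0$.

On $\mathcal G$ all weights are positive. Since $1<r_i\le d$, the realized profit of any first-stage solution is at most $\sum_{i\in T}r_i\chi_i$, where $T$ is the final content of the knapsack. If $0\notin T$, this is at most $(1+2^{-k^2})c<2\chi_0$. If $0\in T$, it is at most $2\chi_0+\mathcal Q(x,\chi)+2^{-k^2}c$. The failure of $\mathcal G$ again contributes $e^{-\Omega(k^2)}$. The optimal value therefore lies between $F(x)$ and $F(x)+e^{-\Omega(k^2)}$. □

### 4.3 Lower bound in the case of similar items

The sharper bounds of [16] assume that no item weighs twice as much as another. A much stronger similarity does not remove the hardness.

**Theorem 4.7.** *The evaluation of $F(x)$ is hard for small pairs with only two distinct variances and the following property. With probability $1-e^{-\Omega(n^{2/3})}$, all weights are positive and within a factor $1+1/n$ of each other, and no six items fit into the knapsack.*

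*Proof.* Take $s=1$, $n=100k^3+4$ and $M=10n\theta$. Modify each of the four instances as follows.

1. Replace the items of literal $\ell$ by one item of weight $k^2w_\ell+kX_\ell$, which has standard deviation $k$.
2. Include three *filler* items of mean zero and variance one. Complete the pool with idle items.
3. Add $M$ to the mean of every pool item.
4. Give the first-stage item mean $M$ and variance one, and set $c=5M+\tau$. Then $t=4M+\tau+Y$.

Define $\mathcal G$ as before, with the condition on $Z_i$ applied to the pool items of variance one. On $\mathcal G$ all weights lie in $[M-k,M+3\theta]$, which gives the stated property. Moreover, five pool items exceed $t$, and three weigh less than $4M$.

For a set of four pool items, call its weight minus $4M$ its *excess*. The heaviest set that fits and contains the probe consists of the probe and the three fillers. Write its excess as $\beta-u$.

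Consider a set of four items without the probe whose excess lies in $[\theta-2k,\theta+2k]$. The proof of Claim 4.3 applies to the excess, with $j_\ell\in\{0,k^2\}$ and total noise at most $3k^2+k$. The set thus consists of a test item $(C,h)$, the items of the literals in $C$, and $3-|C|$ fillers.

Say that $(C,h)$ fires if one of these sets has excess in $[\beta-\omega,\tau+Y]$. Then (6) holds again. The terms added to $-k$ and $k$ in the firing condition are now at most $7k/20+1<k/2$ in absolute value, so (7) holds as well. The exchange of $X_\ell$ with $X_{\bar\ell}$, and of the corresponding type I noises, leaves the fillers fixed and still preserves $\mathcal E$. The rest of the proof of Proposition 4.2 is unchanged, and we conclude as in Theorem 4.5. □

**Remark:** Here $\mathcal G$ restricts each weight separately to an interval. Conditioning on $\mathcal G$ changes the four expectations by $e^{-\Omega(k^2)}$. The theorem therefore also holds for independent truncated normal weights that satisfy the similarity assumption of [16] with probability one.

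## 5 Lower bounds for random instances

Fix $0<\delta<1/2$. For every $n$, let there be given a set $S$, rational rewards, rational numbers $c,m,\rho$ and an integer $L$, all computable in time polynomial in $n$, such that

$$
\delta n\le s\le(1-\delta)n,\qquad 1\le L\le n,\qquad 0<m\le L,\qquad \tfrac1n\le\rho\le L,\qquad 0<c\le Ln.\tag{8}
$$

All weights have variance one. Their means are $\mu_i=m+\rho\,\xi_i$. The $\xi_i$ are independent, and are either all uniform on $[-1,1]$ or all standard normal. After scaling by a common rational standard deviation of the weights, both distributions of the means used in [16] have this form, with $m$ and $\rho$ constant.

Let $b\le b'$ be integer functions of $n$ that are polynomially bounded and computable in polynomial time. The *random instance* has these means rounded to multiples of $2^{-b'}$. An algorithm *computes $b$ digits* if, for all large $n$, it returns $F(x)$ for the random instance within $2^{-b}$ with probability at least $9/10$. The probability is over the instance and the coins of the algorithm.

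Two obstacles separate these instances from those of section 4. The algorithm is reliable only for typical means, and the first-stage load has variance $s$ instead of one. We treat them in turn.

### 5.1 Extrapolating from random means

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. The next lemma uses Quek's version of the Berlekamp–Welch algorithm [21]. We give a proof because we need a loss of only $2^{O(D)}$.

**Lemma 5.1.** *Let $D\ge1$, $N=3D+1$ and $u_j=j/N$. Let rational numbers $y_1,\dots,y_N$ and $\eta>0$ be given. Suppose that a real polynomial $P$ of degree at most $D$ satisfies $|P(u_j)-y_j|\le\eta$ for all but at most $D$ indices. Then one can compute in polynomial time a polynomial $\widetilde P$ of degree at most $D$ with $\|\widetilde P-P\|_1\le2^{14D}\eta$.*

*Proof.* By linear programming, find a monic polynomial $E$ of degree $D$ and a polynomial $W$ of degree at most $2D$ such that

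$$\|E\|_1\le2^D,\qquad|y_jE(u_j)-W(u_j)|\le\eta\quad(j=1,\dots,N).$$

A solution exists. Let $E$ have a root at each exceptional node and its other roots at zero, so that $|E|\le1$ on $[0,1]$, and take $W=PE$.

For any solution, $|PE-W|\le(2^D+1)\eta\le2^{2D}\eta$ at $2D+1$ of the nodes. The Lagrange polynomials of these nodes have total norm at most

$$\sum_{j=0}^{2D}\frac{2^{2D}N^{2D}}{j!\,(2D-j)!}=\frac{2^{4D}N^{2D}}{(2D)!}\le2^{4D}e^N\le2^{10D}.$$

Hence $\|PE-W\|_1\le2^{12D}\eta$. A second linear program therefore finds some $\widetilde P$ of degree at most $D$ with $\|\widetilde PE-W\|_1\le2^{12D}\eta$.

The Mahler measure $\mathcal M$ is multiplicative, is at least one for monic polynomials, and satisfies $\mathcal M(q)\le\|q\|_1\le2^{\deg q}\mathcal M(q)$. It follows that

$$\|\widetilde P-P\|_1\le2^D\mathcal M\big((\widetilde P-P)E\big)\le2^{13D+1}\eta.\qquad\square$$

**Lemma 5.2.** *Let $f$ be entire and real on $\mathbb R$, with $|f(z)|\le Ae^{|z|^2/2}$ and $A\ge1$. Let $0<\lambda\le1\le R$ be rational, and let $D\ge2^{32}R^2+\log A$ be an integer. Suppose that rational approximations of the values $f(\lambda j/(3D+1))$, $j=1,\dots,3D+1$, are given, of which all but at most $D$ have error at most*

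$$\big(\lambda/(2^{15}R)\big)^D.$$

*Then one can compute in polynomial time a polynomial that is within $2^{2-D}$ of $f$ on the complex disc $|z|\le R$.*

*Proof.* On the circle of radius $2^{16}R$ we have $|f|\le2^D$. By Cauchy's estimate, the Taylor polynomial $f_{\le D}$ of degree $D$ satisfies

$$|f(z)-f_{\le D}(z)|\le2^D\sum_{j>D}\Big(\frac{|z|}{2^{16}R}\Big)^j\le\Big(\frac{|z|}{2^{15}R}\Big)^D\qquad(|z|\le R).$$

Apply Lemma 5.1 to $P(u)=f_{\le D}(\lambda u)$ with $\eta=2(\lambda/(2^{15}R))^D$. For $|z|\le R$ we obtain

$$|\widetilde P(z/\lambda)-f(z)|\le2^{14D}\eta\,(R/\lambda)^D+2^{-15D}\le2^{2-D}.\qquad\square$$

We now evaluate the function $g$ of Property 2 at an arbitrary point of a box.

**Proposition 5.3.** *There is a constant $C_1$ with the following property. Let $\Lambda$ be an integer with $L\le\Lambda\le n^{20}$. Suppose that a polynomial-time algorithm computes $b\ge C_1n\Lambda^2\log n$ digits. Then, for every rational $\mu^*$ with $\|\mu^*\|_\infty\le\Lambda$, one can compute $g(\mu^*)$ within $2^{-n\Lambda^2}$ in polynomial time, with failure probability at most $2^{-n}$.*

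*Proof.* Draw unrounded means $\mu$, and put

$$R=4\Lambda\lceil\sqrt n\,\rceil,\qquad v=(\mu^*-\mu)/R,\qquad D=2^{33}R^2,\qquad\lambda=n^{-3}.$$

With probability $1-o(1)$ we have $\|\xi\|_2\le2\sqrt n$. In that case $\|\mu\|_2\le3\Lambda\sqrt n$ and $\|v\|_2\le1$. The function $f(z)=g(\mu+zv)$ then satisfies (3) with $A=4d\Lambda n$, and $f(R)=g(\mu^*)$.

For $0\le z\le\lambda$, the $i$-th coordinate of $\mu+zv$ is

$$m+\rho\Big(\big(1-\tfrac zR\big)\xi_i+\frac{z(\mu_i^*-m)}{R\rho}\Big).$$

Thus $\xi_i$ is multiplied by $1-O(n^{-2})$ and shifted by $O(n^{-2})$. For a uniform or normal variable this changes the law by $O(n^{-2})$ in total variation. The laws of $\mu+zv$ and $\mu$ are therefore at distance $O(1/n)$, and rounding does not increase this distance.

Call the algorithm on the roundings of $\mu+z_jv$, where $z_j=\lambda j/(3D+1)$ and $j=1,\dots,3D+1$. Each answer is wrong with probability at most $1/10+o(1)$. By Markov's inequality, more than $D$ answers are wrong with probability at most $3/10+o(1)$.

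Subtract the known first-stage reward from each answer. By the gradient bound in Property 2, a correct answer gives $f(z_j)$ within $n^{O(1)}2^{-b}$. As $D=O(n\Lambda^2)$, this is at most $(\lambda/(2^{15}R))^D$ if $C_1$ is large enough. Lemma 5.2 then gives $f(R)$ within $2^{2-D}\le2^{-n\Lambda^2}$. If one of the linear programs is infeasible, we return zero.

The real vector $\mu$ is used only to form the rounded queries. Generating polynomially many of its digits reproduces their joint law up to $o(1)$ in total variation. One run thus succeeds with probability at least $2/3$, and we return the median of $O(n)$ independent runs. □

### 5.2 Reducing the variance of the first-stage load

Give the pool the means of one of the four instances of subsection 4.1. Let $J$ be the corresponding expectation, taken with the dependent weights (4). Let $\mu^z$ be the vector with these pool means and with

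$$\mu_i^z=(c-\tau-z)/s\qquad(i\in S).$$

Write $f(z)=g(\mu^z)=\sum_jf_jz^j$. The direction of this line has norm $1/\sqrt s$, so (3) holds with $A=d(\|\mu^0\|_1+n)$.

The next lemma recovers $J$ from $f$. It is the classical inversion series for the Weierstrass transform ([10]), with an error estimate suited to our case.

**Lemma 5.4.** *For every integer $K\ge1$,*

$$
\Big|J-\sum_{j=0}^K\frac{(2j)!}{j!}\Big(-\frac{s-1}2\Big)^jf_{2j}\Big|\le A\,s\,e^{-K/s}.\tag{9}
$$

*Proof.* Let $H(y)$ be the expectation of $\mathcal Q$ when $t$ in (4) is fixed at $\tau+\sqrt s\,y$. The sum $Z(S)$ is independent of the vector $(Z_i-Z(S)/s)_{i\in S}$. With independent weights of means $\mu^z$, the residual capacity is normal with mean $\tau+z$ and variance $s$. Hence, for real $z$,

$$f(z)=\mathbb E[H(Y+z/\sqrt s)],\qquad J=\mathbb E[H(Y/\sqrt s)].$$

Jensen's inequality and Property 1 give $\mathbb E[H(Y)^2]\le A^2$.

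Define the Hermite polynomials by $e^{zy-z^2/2}=\sum_j\mathrm{He}_j(y)z^j/j!$, and put $H_j=\mathbb E[H(Y)\mathrm{He}_j(Y)]$. Then $|H_j|\le A\sqrt{j!}$. From $f(z)=\mathbb E[H(Y)e^{zY/\sqrt s-z^2/(2s)}]$ we get $H_j=s^{j/2}j!\,f_j$.

The expansion $H=\sum_jH_j\mathrm{He}_j/j!$ converges in $L^2$ of the standard normal law. The density of $Y/\sqrt s$ is at most $\sqrt s$ times that of $Y$, so we may compute $J$ term by term. The generating function of the numbers $\mathbb E[\mathrm{He}_j(Y/\sqrt s)]/j!$ is

$$\mathbb E\big[e^{zY/\sqrt s-z^2/2}\big]=e^{-(1-1/s)z^2/2}.$$

It follows that

$$J=\sum_{j\ge0}\frac{H_{2j}}{j!}\Big(-\frac{1-1/s}2\Big)^j.$$

This is the series in (9). Since $\sqrt{(2j)!}\le2^jj!$, its $j$-th term is at most $A(1-1/s)^j$ in absolute value. Summing over $j>K$ proves the lemma. □

### 5.3 The threshold

Algorithm 5.1 combines the previous subsections. The vectors $\mu^z$ serve only as arguments of $g$ and are never passed to the given algorithm.

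> **Algorithm 5.1: Counting with an evaluation algorithm for random instances**
>
> *Input:* a formula $\Psi$ with $k$ variables, and an integer $n$ with $k^4\le n\le2^k$.
>
> 1. Set $\Lambda\leftarrow Lk^{68}$, $K\leftarrow nk^2$ and $D\leftarrow4nk^3$.
> 2. For each of the four pools of subsection 4.1:
>    - (a) Use Proposition 5.3 to compute $f(z)=g(\mu^z)$ at $z=j/(3D+1)$, for $j=1,\dots,3D+1$.
>    - (b) Use Lemma 5.2 with $R=\lambda=1$ to approximate $f$ by a polynomial.
>    - (c) Insert the coefficients of this polynomial into the sum in (9), to approximate $J$.
> 3. Recover $\#\Psi$ by Corollary 4.4.

**Theorem 5.5.** *Consider the random instances with unit variances defined by (8).*

1. *Let $m$, $\rho$ and $L$ be constant, and let $c\le(1-\delta)mn$. Then there is an $\alpha>0$ such that $0\le U(x)-F(x)\le2^{-\alpha n-1}$ with probability tending to one. In particular, $\lfloor\alpha n\rfloor$ digits can be computed in deterministic polynomial time.*
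2. *Let $\gamma>0$. If a randomized polynomial-time algorithm computes $b\ge L^2n^{1+\gamma}$ digits, then every function in #P can be computed in randomized polynomial time with bounded error.*
3. *Under ETH, no randomized polynomial-time algorithm computes $b\ge L^2n(\log n)^{280}$ digits.*

*Proof.* For part 1, note that $\mathbb P\{|\xi_i|\le1\}>2/3$. With probability tending to one, the rounded means have the following properties:

- each of $S$ and $\overline S$ contains at least $\delta n/2$ items with $|\mu_i|\le m+\rho+1$;
- $\max_i|\mu_i|\le\sqrt n$;
- $\sum_i\mu_i\ge c+\delta mn/2$.

Proposition 3.2 and Property 3 give the assertion.

Parts 2 and 3 follow from one claim.

**Claim 5.6.** *Let $k$ be large and $k^4\le n\le2^k$. Given a polynomial-time algorithm that computes $b\ge L^2nk^{140}$ digits, Algorithm 5.1 returns $\#\Psi$ with probability $1-o(1)$ in time $n^{O(1)}$.*

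*Proof of the claim:* We have $|\overline S|\ge\delta k^4\ge100k^3$ and $c\le n^2\le4^k$, so subsection 4.1 applies.

For $0\le z\le1$, the pool entries of $\mu^z$ lie in $(0,2\theta]$. The other entries are at most $L/\delta+\tau+1$ in absolute value. Hence $\|\mu^z\|_\infty\le\Lambda\le n^{18}$. Moreover,

$$C_1n\Lambda^2\log n\le C_1L^2nk^{137}\le b.$$

By Proposition 5.3 and a union bound, with probability $1-o(1)$ all values in step (a) have error at most $2^{-n\Lambda^2}\le2^{-15D}$.

Here $A=n^{O(1)}$, so Lemma 5.2 applies in step (b). It gives a polynomial within $2^{2-D}$ of $f$ on the unit disc. By Cauchy's estimate, every coefficient $f_j$ is then known within $2^{2-D}$.

The multipliers of the coefficients in (9) are at most $(sK)^K\le n^{3K}\le2^{3nk^3}$ in absolute value. By Lemma 5.4, step (c) therefore has error at most

$$(K+1)\,2^{3nk^3}\,2^{2-4nk^3}+A\,s\,e^{-k^2}.$$

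Since $As=2^{O(k)}$, this is less than $2^{-\kappa k}$. Step 3 is thus correct. All steps take time polynomial in $n$. q.e.d.

For part 2 take $n=k^e$ with $e=\max(4,\lceil140/\gamma\rceil)$. Then $n^\gamma\ge k^{140}$, and the claim gives $\#\Psi$ in time polynomial in $k$.

For part 3 take $n=2^{\lceil\sqrt k\,\rceil}$. Then $(\log n)^{280}\ge k^{140}$, and the claim decides satisfiability in time $2^{O(\sqrt k)}$. This contradicts ETH. □

**Remark:** All three parts apply to the same distribution when $m,\rho,L$ are constant, $c\le(1-\delta)mn$ and $b'$ is large enough. An example is $s=\lfloor n/2\rfloor$, $c=ms+\lceil\sqrt n\log n\rceil$ and $\delta=1/3$. There $x$ satisfies the probability constraint with probability tending to one, so the hardness does not come from infeasible first-stage solutions.

**Remark:** Take $m=L=\lceil\log n\rceil$ and $\rho=1$. All realized weights are then within a factor $1+o(1)$ of each other with probability tending to one. Part 2 still excludes $n^{1+\gamma}$ digits for every $\gamma>0$. Part 1 is not claimed in this regime, because its proof needs linearly many weights near zero.

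## 6 Conclusion

We have shown that the lack of an exact evaluation method, noted by Kosuch and Lisser, is inherent in the model. High-precision evaluation is #P-hard for polynomially bounded data, with equal variances or with similar items. For the random instances of Theorem 5.5 with constant parameters and $c\le(1-\delta)mn$, the number of digits attainable in polynomial time is at least linear in $n$. Under ETH it exceeds $n$ by at most a polylogarithmic factor. In this asymptotic sense the simple recourse bound is already close to the best possible.

Three questions remain. We do not know whether a sufficiently large linear number of digits is already hard. The best exponent of $1/\varepsilon$ in the worst case is also undetermined. Finally, both sides of the threshold use the unbounded support of the normal law, and the threshold for random instances with truncated weights may be different.
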